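# The optimal tradeoff between explorations and repetitions for estimating the irreducible interactions of a stochastic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic model can be written in many ways as a function of its inputs and of a noise, and most of its Sobol indices depend on that choice. We consider models with $p\ge2$ independent continuous inputs and a bounded scalar output, with no regularity assumption and no control of the noise. The range of the total indices over all representations is computed. The first-order indices of the model are shown to be the sharp lower bounds of its pathwise indices. The variance due to interactions between inputs ranges over an interval, whose lower end we call the irreducible interaction variance. The main result gives the cost of estimating it. Among all sequential procedures that explore at most $n$ points, run each at most $m$ times and make at most $T$ calls, the minimax root mean squared error is of order $n^{-1/4}+m^{-1/2}+T^{-1/6}$, up to a power of $\log T$ and a power of $p$. Up to these factors, the balanced design with $T^{2/3}$ explorations and $T^{1/3}$ repetitions is therefore optimal, and no adaptive or multilevel scheme improves on it. Only the calls to the model are counted, not the cost of computing the estimator.

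**Key words.** Sobol indices, stochastic model, interactions, partial identification, tradeoff, minimax rate.

**AMS subject classifications.** 62C20, 62G05, 62L05, 65C05

## 1. Introduction

Variance-based sensitivity analysis splits a function of independent inputs $X=(X_1,\dots,X_p)$ into orthogonal terms, one for each group of inputs [24]. The terms with one input give the first-order Sobol indices. The other terms are the interactions. Their variance tells whether the inputs can be studied one at a time. With $T$ calls to a bounded deterministic model, the pick-freeze method estimates it with an error of order $T^{-1/2}$.

A stochastic model returns, for the input $x$, a draw $Y$ from a law $Q_x$. Mazo [19] showed that the decomposition still applies after writing $Y=f(X,Z)$ for some noise $Z$. The resulting first-order indices, said to be of the first kind, do not depend on the choice of $f$. Mazo asked whether this also holds for the total indices and for the pathwise indices of Hart, Alexanderian and Gremaud [10]. He also pointed to a gap in the analysis. When the first-order indices have a small sum, one cannot tell whether the remaining variance is due to noise or to interactions.

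In [13], examples show that total indices do depend on $f$, and three simulation algorithms for one epidemic model are compared. In [8], the same obstacle appears in causal inference and is removed by assuming that the outputs at different inputs are comonotone. Bounds on one total index, a counterfactual heritability, are studied in [14]. In [7], the choice of $f$ is avoided by taking the law $Q_x$ as the output.

The other subject of [19] is the division of a budget $T$ between explorations of the input space and repetitions at each explored point. For the indices of the mean response, see [12, 25, 27]. A bounded number of repetitions then gives the rate $T^{-1/2}$, once the bias is corrected [25]. For Lipschitz functions of a conditional mean, bounded repetitions are not enough. Still, multilevel designs, which repeat a few points many times and most points a few times, recover that rate up to logarithms [9, 21].

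We join the two subjects. The quantity of interest is the smallest interaction variance among all the functions $f$ compatible with the laws $Q_x$. It is the amount of interaction that the outputs of the model force one to accept. We determine, up to logarithmic factors for each fixed $p$, how well it can be estimated with $n$ explorations, $m$ repetitions and $T$ calls, uniformly over bounded models (Theorem 4.1). The best error is of order $T^{-1/6}$, whatever $p\ge 2$. To reach an accuracy $\varepsilon$, one needs about $\varepsilon^{-4}$ explorations and $\varepsilon^{-2}$ repetitions, and no design avoids paying their product. Along the way, the questions of [19] on total and pathwise indices receive quantitative answers (Theorem 3.2).

The proofs borrow from several fields. The upper bound is related to the sampling of dense constraint satisfaction problems [1], where $\varepsilon^{-2}$ sampled variables were recently shown to suffice for Max-Cut [3]; see also [2]. For Max-Cut, $\varepsilon^{-4}$ nonadaptive queries are optimal and a cubic adaptive lower bound is known [11]. Our problem has a continuum of labels, constraints on marginal laws and noisy queries. We treat it by duality and by a Gaussian comparison in the spirit of [18]. The lower bound uses priors with matching moments [5, 15], applied to singular values as in [16]. It also uses a link with Bell correlations [6] and a likelihood bound for sequential designs (Lemma C.2).

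Section 2 introduces the representations. Section 3 gives the ranges of the indices and builds the estimator. Section 4 solves the tradeoff problem. The main proofs are in the appendices, after a Conclusion.

## 2. Stochastic models and their representations

Independent inputs with continuous distribution functions can be made uniform. We therefore let $X$ have the uniform law $\lambda$ on $[0,1]^p$, with $p\ge2$. A *model* is a Markov kernel $Q=\{Q_x\}$ from $[0,1]^p$ to $[-1,1]$. A call at $x$ returns a fresh draw from $Q_x$. We write $g(x)=\mathrm E(Y|X=x)$ and $V=\operatorname{Var}Y$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

**Definition 2.1.** *A representation of $Q$ is a measurable function $f$ with values in $[-1,1]$, together with a random element $Z$ independent of $X$, such that $f(x,Z)$ has law $Q_x$ for every $x$. The random function $f(\cdot,Z)$ is called the path, and is also denoted by $f$.*

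Let $F_x^{\leftarrow}$ be the quantile function of $Q_x$. The representation built in [19] is $F_x^\leftarrow(Z)$, with $Z$ uniform on $(0,1)$. We call it the quantile representation.

Denote by $W_r$ the Wasserstein distance of order $r\in\{1,2\}$. On the real line, it is attained by applying the two quantile functions to one uniform variable. Moreover, $W_1$ is the $L^1$ distance between the distribution functions [26].

**Lemma 2.2.** *Let $A$ be a bounded, jointly measurable random function on $[0,1]^p$, and let $\mathcal L(A(x))$ be the law of $A(x)$. On an extension of its probability space, there is a representation $f$ of $Q$ such that*
$$\mathrm E|f(x,Z)-A(x)|^r=W_r^r\big(Q_x,\mathcal L(A(x))\big)\qquad\text{for all }x\text{ and }r=1,2.$$

*Proof.* Let $G_x$ be the distribution function of $A(x)$, and let $U$ be an independent uniform variable. The variable $U_x=(1-U)G_x(A(x)-)+UG_x(A(x))$ is uniform, and $A(x)=G_x^\leftarrow(U_x)$ almost surely [22]. Take $f(x,Z)=F_x^\leftarrow(U_x)$. ∎

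## 3. The sensitivity indices and their estimation

### 3.1. Definition of the indices

The notations $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$, $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\lambda$. For $u\subseteq\{1,\dots,p\}$, let $E_u$ be the operator that integrates out the inputs outside $u$, and let $\Pi_u$ be the projection on the Sobol–Hoeffding term indexed by $u$. The subscript $-j$ stands for all the inputs but the $j$th. We assume $V>0$ whenever we divide by it.

The indices of the first kind and the total index of the noise are
$$S'_u=\frac{\|\Pi_ug\|^2}{V}\quad(u\neq\emptyset),\qquad S_Z^{\rm tot}=1-\sum_{u\ne\emptyset}S'_u .$$
They depend on $Q$ only. The total indices and the pathwise indices of [10] are
$$S_j^{\rm tot}(f)=\frac{\mathrm E\|f-E_{-j}f\|^2}{V},\qquad S_u^{\rm HAG}(f)=\mathrm E\,\frac{\|\Pi_uf\|^2}{\|f-E_\emptyset f\|^2},$$
with $0/0=0$.

**Definition 3.1.** *The interaction variance of a representation, and the irreducible interaction variance of a model, are*
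$$I(f)=\sum_{|u|\ge2}\mathrm E\|\Pi_uf\|^2,\qquad I^*(Q)=\inf\{I(f): f\text{ represents }Q\}.$$

In the decomposition of $f(X,Z)$ as a function of $p+1$ arguments, $I(f)$ is the total variance of the terms that contain at least two inputs, with or without $Z$.

### 3.2. The ranges of the indices

The *range* of an index is the closure of the set of its values over all the representations of $Q$. Let $X^j$ be the vector $X$ with its $j$th coordinate redrawn independently.

**Theorem 3.2.** *Let $Q$ be a model with $V>0$.*

*(i) The range of $(S_1^{\rm tot},\dots,S_p^{\rm tot})$ is the box*
$$\prod_{j=1}^p\left[\frac{\mathrm E\,W_2^2(Q_X,Q_{X^j})}{2V},\ 1-\frac{\operatorname{Var}\mathrm E(Y|X_{-j})}{V}\right].$$

*(ii) The range of $(S_1^{\rm HAG},\dots,S_p^{\rm HAG})$ contains $(S'_1,\dots,S'_p)$ and is contained in the simplex*
$$\Big\{s:\ s_j\ge S_j'\text{ for all }j,\ \ \sum_j(s_j-S'_j)\le S_Z^{\rm tot}\Big\}.$$
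*It equals this simplex if the law of $Y-g(x)$ given $X=x$ does not depend on $x$.*

*(iii) The range of $I$ is $\big[I^*(Q),\,V(1-\sum_jS'_j)\big]$.*

Thus the pathwise indices are in general not determined by the model, and the index of the first kind is always their infimum. The lower ends in (i) are all attained by the quantile representation. Up to normalization, they are the total versions of the indices of [7] based on Fréchet means. For interactions, neither the quantile representation nor the mean response gives the answer.

**Example 1** (Spurious interactions). Let $p=2$ and let $Y=\pm(x_1-x_2)$ with equal probabilities. With $Z$ a fair sign, the representation $Z(x_1-x_2)$ has additive paths, so $I^*(Q)=0$. The quantile representation is $Z|x_1-x_2|$. Its interaction variance is $2/45$, out of $V=1/6$.

**Example 2** (Irreducible interactions). Let $p=2$. Let $Y=0$ if both inputs exceed $1/2$, and let $Y$ be a fair sign otherwise. Then $g=0$. Draw one uniform point in each half of each axis. On the resulting $2\times2$ grid, the contrast $f_{11}-f_{12}-f_{21}+f_{22}$ is almost surely odd, whatever the representation. Any additive function thus has mean squared error at least $1/16$ on the grid. Averaging over the grid gives $I(f)\ge1/16$, with equality when a single sign is used for all $x$. Hence $I^*(Q)=1/16$.

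### 3.3. Construction of the estimator

Let $\mathcal A$ be the set of functions $a(x)=\sum_ja_j(x_j)$ with measurable components $|a_j|\le2$. For a probability measure $P$ on $[0,1]^p$, put
$$J(P,Q)=\inf_A\int W_2^2\big(Q_x,\mathcal L(A(x))\big)\,P(\mathrm dx),$$
where $A$ runs over the jointly measurable random functions with paths in $\mathcal A$.

**Proposition 3.3.** *We have $I^*(Q)=J(\lambda,Q)$. Moreover,*
$$|J(P,Q)-J(P,Q')|\le5p\int W_1(Q_x,Q'_x)\,P(\mathrm dx).\tag{3.1}$$

*Proof.* The projection of a path on the additive functions is $A=\sum_j(E_jf-\frac{p-1}pE_\emptyset f)\in\mathcal A$. Hence $I(f)=\mathrm E\|f-A\|^2\ge J(\lambda,Q)$. Conversely, given $A$, the representation of Lemma 2.2 satisfies $I(f)\le\mathrm E\|f-A\|^2=\int W_2^2(Q_x,\mathcal L(A(x)))\,\mathrm dx$.

For (3.1), couple the three laws through their quantile functions, and use that $y\mapsto(y-t)^2$ is $5p$-Lipschitz on $[-1,1]$ when $|t|\le2p$. ∎

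We shall replace $\lambda$ and $Q$ by empirical measures. The explorations must share coordinates, because an additive function can interpolate any values at points that share none.

**Algorithm 3.1** (Estimate $I^*(Q)$ with $n$ explorations and $m$ repetitions).

1. Put $k=\lceil\sqrt n\rceil$. For each input $j$, draw $k$ independent uniform levels $\xi_{j,1},\dots,\xi_{j,k}$.
2. Form $X^{(1)},\dots,X^{(n)}$ by choosing each coordinate independently and uniformly among its levels. Let $P_n$ be their empirical measure.
3. Run the model $m$ times at each distinct point $x$ so obtained. Let $\widehat Q_x$ be the empirical law of the outputs.
4. Return $\widehat I_{n,m}=J(P_n,\widehat Q)$.

The last step is a convex minimization over the probability measures on $[-2,2]^{pk}$. We do not claim that it can be done in polynomial time.

**Theorem 3.4.** *For every model $Q$ and all $n,m\ge1$,*
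$$\big[\mathrm E(\widehat I_{n,m}-I^*(Q))^2\big]^{1/2}\le Cp^3n^{-1/4}+5p\,m^{-1/2}.$$

## 4. Choosing between designs

### 4.1. The minimax error

A *procedure* calls the model at points of its choice and returns an estimate $\widehat I$. Each point, and the decision to stop, may depend measurably on the previous outputs and on an independent randomization. The procedure has *budget* $(n,m,T)$ if, whatever the outputs, it visits at most $n$ distinct points, makes at most $m$ calls at each and makes at most $T$ calls in all. Define
$$\mathcal R(n,m,T)=\inf\sup_Q\big[\mathrm E(\widehat I-I^*(Q))^2\big]^{1/2},$$
where the infimum is over these procedures. Since $nm$ may be much larger than $T$, unbalanced and multilevel designs are included.

**Theorem 4.1.** *For all $p\ge2$, $n,m\ge1$ and $T\ge3$,*
$$\frac{c}{(\log T)^{7/2}}\ \le\ \frac{\mathcal R(n,m,T)}{n^{-1/4}+m^{-1/2}+T^{-1/6}}\ \le\ Cp^3 .$$
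*The lower bound already holds over the piecewise constant models with outputs in $\{-1,0,1\}$ and mean response zero.*

The upper bound is Theorem 3.4, applied with $\min(n,\lfloor T^{2/3}\rfloor)$ explorations and $\min(m,\lfloor T^{1/3}\rfloor)$ repetitions. The lower bound is proved in Appendix C.

When only $T$ is limited, the optimal design has, up to the stated factors,
$$T^{1/3}\text{ levels per input},\qquad T^{2/3}\text{ explorations},\qquad T^{1/3}\text{ repetitions}.$$

The term $T^{-1/6}$ does not follow from the other two. Compare with the numerator of the lower end in Theorem 3.2(i). With $m$ repetitions at each of two points, the plug-in estimate of $W_2^2(Q_x,Q_{x'})$ has root mean squared error at most $8m^{-1/2}$. The multilevel method [9] then estimates $\mathrm E\,W_2^2(Q_X,Q_{X^j})$ with error $O(T^{-1/2}\log T)$, because few points need many repetitions. Theorem 4.1 rules out such a saving for interactions.

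### 4.2. The models that are hard to analyse

For a measurable $\rho:[0,1]^p\to[-1,1]$, define
$$Q^\rho_x=\frac{1-\rho(x)}2\,\delta_0+\frac{1+\rho(x)}4\,(\delta_{-1}+\delta_1).$$
Write $(a\otimes b)(x)=a(x_1)b(x_2)$. For a bounded function $H$, let $\|H\|_{\rm op}$ be the supremum of $|\int H(x)\alpha(x_1)\beta(x_{-1})\,\mathrm dx|$ over the functions $\alpha,\beta$ of unit $L^2$ norm. For real $H$, allowing complex $\alpha$ and $\beta$ does not change it.

**Lemma 4.2.** *(i) If $\rho'=\sum_r\sigma_r\,a_r\otimes b_r$, where $a_r$ and $b_r$ take the values $\pm1$ and $\sum_r|\sigma_r|\le1$, then $I^*(Q^\rho)\le\|\rho-\rho'\|_1/2$.*

*(ii) For every bounded real function $H\ne0$,*
$$I^*(Q^\rho)\ge\frac2{\pi^2}\,\frac{\langle H,\rho\rangle-\|H\|_{\rm op}}{\|H\|_\infty}.$$

*Proof.* (i) Take $(\alpha,\beta)=(\operatorname{sign}(\sigma_r)a_r,b_r)$ with probability $|\sigma_r|$. With the remaining probability, take two independent constant fair signs. Multiply $(\alpha(x_1)+\beta(x_2))/2$ by a further fair sign. The resulting additive function has law $Q_x^{\rho'}$ at $x$. Since $W_2^2(Q_x^\rho,Q_x^{\rho'})\le|\rho(x)-\rho'(x)|/2$, Proposition 3.3 gives the claim.

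(ii) Let $f$ be a representation and $A$ its additive projection. We have $\rho(x)=-\mathrm E\cos(\pi f(x,Z))$. For an integer $y$, $|\cos\pi t-\cos\pi y|\le\pi^2(t-y)^2/2$. Therefore
$$\langle H,\rho\rangle\le-\mathrm E\langle H,\cos\pi A\rangle+\frac{\pi^2}2\|H\|_\infty I(f).$$
The function $e^{i\pi A}$ is the product of a function of $x_1$ and a function of $x_{-1}$, both of modulus one. So the first term is at most $\|H\|_{\rm op}$. ∎

The functions $\rho'$ in (i) are the local correlations of a Bell experiment, and (ii) is a bound of the type found in [6]. To prove Theorem 4.1 we take, up to logarithms, a sum of $\varepsilon^{-2}$ products $a_r\otimes b_r$ with coefficients of size $\varepsilon^2$. The values of $\rho$ are then of size $\varepsilon$, so that reading one takes $\varepsilon^{-2}$ repetitions. About $\varepsilon^{-4}$ values must be read before $\sum_r|\sigma_r|$ can be judged small or large.

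### 4.3. The interaction between two given inputs

To ask whether the inputs $i\neq j$ interact, one uses the superset importance [17]
$$I_{ij}(f)=\sum_{u\supseteq\{i,j\}}\mathrm E\|\Pi_uf\|^2 .$$
Let $I^*_{ij}(Q)$ be its infimum over the representations.

**Corollary 4.3.** *For all $p\ge2$ and $T\ge3$, the minimax root mean squared error for estimating $I^*_{ij}(Q)$ with at most $T$ calls lies between $c\,T^{-1/6}(\log T)^{-7/2}$ and $C\,T^{-1/6}$. The constants do not depend on $p$.*

## 5. Conclusion

The laws of the outputs of a stochastic model determine a sharp lower bound on the variance due to interactions. For bounded scalar outputs, this bound can be estimated without any regularity at the rate $T^{-1/6}$, by a balanced design with $T^{1/3}$ repetitions. No sequential design does better by more than a logarithmic factor when $p$ is fixed.

Several problems remain open. First, the powers of $\log T$ and of $p$ in Theorem 4.1 have not been optimized. Second, practical use calls for a tractable relaxation of the last step of Algorithm 3.1. Third, the hard models are rough in the inputs and have discrete outputs, so smoothness may allow faster rates. Fourth, the cost of estimating irreducible interactions between three or more inputs is not determined here.

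## Appendix A. Proof of Theorem 3.2

Each index is the expectation of a function of the path. A random choice between two representations is a representation. All the ranges are therefore convex.

*Bounds.* We have $\mathrm E\|f\|^2=\mathrm EY^2$. By Jensen's inequality, $\mathrm E\|\Pi f\|^2\ge\|\Pi g\|^2$ for every orthogonal projection $\Pi$. This gives the upper ends in (i) and (iii). The lower ends in (i) follow from
$$2VS_j^{\rm tot}(f)=\mathrm E\big(f(X,Z)-f(X^j,Z)\big)^2\ge\mathrm E\,W_2^2(Q_X,Q_{X^j}).\tag{A.1}$$
For $u\ne\emptyset$, the Cauchy–Schwarz inequality gives
$$\|\Pi_ug\|^2\le(\mathrm E\|\Pi_uf\|)^2\le S_u^{\rm HAG}\,\mathrm E\|f-E_\emptyset f\|^2\le S_u^{\rm HAG}\,V.$$
So $S_u^{\rm HAG}\ge S'_u$. As $\sum_{u\neq\emptyset}S_u^{\rm HAG}\le1$, the inclusion in (ii) follows.

*Attainment.* Fix $v\subseteq\{1,\dots,p\}$. Cut $[0,1]^v$ into cubes of side $1/M$, and attach independent uniform variables to the cubes. Put $f(x,Z)=F_x^\leftarrow(U(x_v))$, where $U(x_v)$ is the variable of the cube that contains $x_v$.

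Let $\widetilde X$ be obtained from $X$ by redrawing a set of coordinates that meets $v$. With probability at least $1-1/M$, the two points use different uniform variables, and their outputs are then conditionally independent. Computing the covariances of the outputs and of their squares gives
$$\mathrm E\|E_u(f-g)\|^2\le\frac1M\ \text{ if }v\not\subseteq u,\qquad\operatorname{Var}\|f\|^2\le\frac1M\ \text{ if }v\ne\emptyset.\tag{A.2}$$

Let $M\to\infty$. If $j\notin v$, then (A.1) is an equality. If $j\in v$, then $S_j^{\rm tot}$ tends to its upper end by (A.2). Every vertex of the box is thus approached, which proves (i).

If $v\neq\emptyset$, (A.2) shows that $\|f-E_\emptyset f\|^2\to V$ in probability. For $v=\{1,\dots,p\}$, it also shows that $\mathrm E\|\Pi_u(f-g)\|^2\to0$ when $|u|\le1$. Hence $I(f)\to V(1-\sum_jS'_j)$, which proves (iii). Moreover $S_j^{\rm HAG}\to S'_j$ for all $j$, by bounded convergence.

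Finally, suppose that the law of $Y-g(x)$ does not depend on $x$, and take $v=\{j\}$. Then $f-g$ depends on $x_j$ only, so $\Pi_uf=\Pi_ug$ for $u\not\subseteq\{j\}$. Thus $S_i^{\rm HAG}\to S'_i$ for $i\ne j$, and $S_j^{\rm HAG}\to S'_j+S_Z^{\rm tot}$. These are the other vertices of the simplex. ∎

## Appendix B. Proof of Theorem 3.4

We use the Efron–Stein inequality and three other standard facts [4]. Below, the $\epsilon_i$ are independent fair signs and the $\gamma_i$ are independent standard normal variables.

- *Symmetrization.* For i.i.d. $\xi_i$ and a class of functions $G$,
$$\mathrm E\sup_G\sum_i\big(\mathrm EG(\xi_1)-G(\xi_i)\big)\le2\,\mathrm E\sup_G\sum_i\epsilon_iG(\xi_i)\le\sqrt{2\pi}\,\mathrm E\sup_G\sum_i\gamma_iG(\xi_i).$$
- *Contraction.* If the $\psi_i$ are $L$-Lipschitz, then $\mathrm E\sup_t\sum_i\epsilon_i\psi_i(t_i)\le L\,\mathrm E\sup_t\sum_i\epsilon_it_i$, where $t$ runs over any bounded set of vectors.
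- *Sudakov–Fernique.* If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.

### B.1. The repetitions, the variance and the upward bias

By Minkowski's inequality, $W_1(\widehat Q_x,Q_x)$ has root mean square at most $\int_{-1}^1(4m)^{-1/2}\,\mathrm dy=m^{-1/2}$. By (3.1), the root mean square of $\widehat I_{n,m}-J(P_n,Q)$ is at most $5pm^{-1/2}$.

The levels are almost surely distinct. So $J(P_n,Q)$ is an infimum, over the laws on $[-2,2]^{pk}$, of an average of $n$ terms in $[0,9p^2]$. Redrawing the level numbers of one exploration changes it by at most $9p^2/n$. Redrawing $\xi_{j,l}$ changes it by at most $9p^2N_{j,l}/n$, where $N_{j,l}$ is the number of explorations that use this level. This number is binomial with parameters $n$ and $1/k$. The Efron–Stein inequality gives
$$\operatorname{Var}J(P_n,Q)\le Cp^4\Big(\frac1n+\frac pk+\frac pn\Big)\le Cp^5n^{-1/2}.$$

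Each $X^{(i)}$ has law $\lambda$. Fixing $A$ and taking expectations shows that $\mathrm EJ(P_n,Q)\le I^*(Q)$. It remains to prove
$$\mathrm EJ(P_n,Q)\ge I^*(Q)-Cp^3n^{-1/4}.\tag{B.1}$$

### B.2. Duality

Average $Q$ over the dyadic cubes of side $1/M$. The resulting models $Q^M$ satisfy $\int W_1(Q_x,Q_x^M)\,\mathrm dx\to0$, by martingale convergence of the distribution functions. In view of (3.1), it is enough to prove (B.1) when $Q$ is constant on such cubes.

Kantorovich duality [26] states that, for a law $\nu$ on $[-2p,2p]$,
$$W_2^2(Q_x,\nu)=\sup_\phi\int\phi^c\,\mathrm d\nu,\qquad\phi^c(t)=\min_{|y|\le1}\big\{(y-t)^2-\phi(y)\big\},$$
where $\phi$ runs over the continuous functions with $\int\phi\,\mathrm dQ_x=0$.

Take one such function $\phi_x$ per cube. The functions of $\mathcal A$ whose components are constant on the $M$ intervals are parametrized by $[-2,2]^{pM}$. For a law $\pi$ on this compact set, consider $\iint\phi_x^c(a(x))\,\pi(\mathrm da)\,\mathrm dx$. It is affine and weakly continuous in $\pi$, which runs over a compact convex set. It is concave and continuous in $(\phi_x)$. By Sion's theorem [23], the minimum in $\pi$ and the supremum in $(\phi_x)$ can be exchanged. The common value is at least $I^*(Q)$, by Proposition 3.3.

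Hence, given $\delta>0$, there are functions $\psi_x=\phi_x^c$ such that
$$\int\psi_x(a(x))\,\mathrm dx\ge I^*(Q)-\delta$$
for all these piecewise constant $a$. The inequality extends to every $a\in\mathcal A$. Indeed, replace $a_j$ on each interval by its value at an independent uniform point of that interval, and take expectations.

Put $\Lambda(P)=\inf_{a\in\mathcal A}\int\psi_x(a(x))\,P(\mathrm dx)$. We have obtained
$$\Lambda(\lambda)\ge I^*(Q)-\delta,\qquad J(P,Q)\ge\Lambda(P)\ \text{ for all }P.\tag{B.2}$$
The function $t^2-\psi_x(t)=\max_{|y|\le1}\{2yt-y^2+\phi_x(y)\}$ is convex and 2-Lipschitz. In particular, $\psi_x$ is $5p$-Lipschitz on $[-2p,2p]$.

### B.3. Sampling the levels

Let $P^{(j)}$ be the product measure whose first $j$ factors are the empirical measures of the levels, and whose other factors are uniform. We show that
$$\mathrm E\big[\Lambda(P^{(j-1)})-\Lambda(P^{(j)})\big]\le Cp^2k^{-1/2}.\tag{B.3}$$

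Condition on the levels of the first $j-1$ inputs. Write $x=(s,y)$, where $s=x_j$. The two measures give the same law $\mu$ to $y$. For $h(y)=\sum_{i\ne j}a_i(y_i)$ with $|a_i|\le2$, put
$$g_{s,h}(t)=\int\psi_{(s,y)}(t+h(y))\,\mu(\mathrm dy),\qquad G(s,h)=\min_{|t|\le2}g_{s,h}(t).$$
Then $\Lambda(P^{(j-1)})=\inf_h\int_0^1G(s,h)\,\mathrm ds$ and $\Lambda(P^{(j)})=\inf_hk^{-1}\sum_lG(\xi_{j,l},h)$. By symmetrization, it suffices to prove that, for fixed $s_1,\dots,s_k$,
$$\mathrm E\sup_h\sum_l\gamma_lG(s_l,h)\le Cp^2\sqrt k.\tag{B.4}$$

Let $B_1,\dots,B_k$ be independent Brownian motions, independent of the $\gamma_l$. A dot denotes a derivative. For $|u|\le2p-2$, set
$$\Xi_y(u)=\sum_l\Big[\gamma_l\,\psi_{(s_l,y)}(u)+\int_{-2}^2\dot\psi_{(s_l,y)}(t+u)\,\mathrm dB_l(t)\Big].$$
The function $2t-\dot\psi_x(t)$ is nondecreasing, with values in $[-2,2]$. Its squared $L^2(\mathbb R)$ distance to its translate by $w$ is thus at most $16|w|$. It follows that
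$$\mathrm E\big(\Xi_y(u)-\Xi_y(u')\big)^2\le Ckp^3|u-u'|.$$
So $\Xi_y$ has a continuous version. Comparing it with a Brownian motion on an interval of length $4p$ gives $\mathrm E\sup_u\Xi_y(u)\le Cp^2\sqrt k$. As $y$ varies, there are only finitely many processes $\Xi_y$.

Now let $d=g_{s,h}-g_{s,h'}$. We have
$$|G(s,h)-G(s,h')|^2\le\sup_{|t|\le2}d(t)^2\le3\Big(d(0)^2+\int_{-2}^2\dot d(t)^2\,\mathrm dt\Big).$$
The increments of the process in (B.4) are therefore dominated by those of
$$\sqrt3\sum_l\Big[\gamma_l\,g_{s_l,h}(0)+\int_{-2}^2\dot g_{s_l,h}\,\mathrm dB_l\Big]=\sqrt3\int\Xi_y(h(y))\,\mu(\mathrm dy).$$
For every $h$, the right-hand side is at most $\sqrt3\int\sup_u\Xi_y(u)\,\mu(\mathrm dy)$. The Sudakov–Fernique inequality gives (B.4), and hence (B.3).

### B.4. Sampling the explorations

Given the levels, the $X^{(i)}$ are i.i.d. with law $P^{(p)}$. By symmetrization and contraction,
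$$\mathrm E\big[\Lambda(P^{(p)})-\Lambda(P_n)\big]\le\frac{10p}n\,\mathrm E\sup_{a\in\mathcal A}\sum_i\epsilon_ia(X^{(i)})\le\frac{20p}n\sum_{j,l}\mathrm E\sqrt{N_{j,l}}\le20p^2\sqrt{\frac kn}.$$
Add (B.3) for $j=1,\dots,p$, use (B.2) and let $\delta\to0$. Since $k=\lceil\sqrt n\rceil$, this proves (B.1). ∎

## Appendix C. Proof of the lower bound in Theorem 4.1

Fix a procedure. We shall build two priors on $\rho$, numbered 0 and 1, and a number $\varepsilon>0$, with the following properties.

- **(a)** Under prior 0, $I^*(Q^\rho)\le\varepsilon/20$ with probability at least $0.9$. Under prior 1, $I^*(Q^\rho)\ge\varepsilon/5$ with probability at least $0.9$.
- **(b)** The probabilities of the event $B=\{\widehat I>\varepsilon/8\}$ under the two priors differ by at most $0.1$.

The two probabilities of an error of at least $3\varepsilon/40$ then sum to at least $0.7$. So the worst-case root mean squared error is at least $c\varepsilon$.

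### C.1. Priors with matching moments

**Lemma C.1.** *For each integer $K\ge2$, there are symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose first absolute moments satisfy $\bar\mu_1\ge1/(400K^2)$ and $\bar\mu_0\le\bar\mu_1/100$, and which have the following property. If $s>0$ and $F$ is entire with $|F(z)|\le2$ for $|z|\le2s$, then*
$$\Big|\int F(st)\,(\mu_1-\mu_0)(\mathrm dt)\Big|\le4\cdot2^{-K}.$$

*Proof.* Let $P$ be a polynomial of degree at most $K$, bounded by 1 on $[-1,1]$. Bernstein's inequality states that $|P'(t)|\le K(1-t^2)^{-1/2}$. Applying it again to $P'$ on $[-3/4,3/4]$ gives $|P''|\le3K^2$ on $[-1/2,1/2]$.

Put $h=1/(200K^2)$. On these polynomials, the functional $P\mapsto\frac12(P(h)+P(-h))-P(0)$ has norm at most $2K^2h^2=h/100$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[-1,1]$ of total variation at most $h/100$. We may take $\nu$ symmetric, and its total mass is zero.

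The measures $\delta_0+\nu^+$ and $\frac12(\delta_h+\delta_{-h})+\nu^-$ have the same moments up to order $K$. In particular they have the same mass, which lies in $[1,2]$. Normalizing them gives $\mu_0$ and $\mu_1$, with the stated first absolute moments.

By Cauchy's estimates, $F$ is within $2\cdot2^{-K}$ of its Taylor polynomial of degree $K$ on $[-s,s]$. That polynomial has the same integral under both measures. ∎

### C.2. A likelihood bound for sequential designs

Let $a$ and $b$ be independent and uniform on $\{-1,1\}^M$, and let $\mathrm E_{a,b}$ be the average over them. For a cell $e=(i,j)\in\{1,\dots,M\}^2$, put $\chi_e=a_ib_j$.

**Lemma C.2.** *Let $(\mathcal F_t)$ be a filtration. For $t=1,\dots,T$, let $\zeta_t$ be standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let the cell $e_t$ and the complex number $u_t$ be $\mathcal F_{t-1}$-measurable. Let $q\ge2$ satisfy $2^q\ge M^2T$, and suppose that almost surely*
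$$\sum_e\Big(\sum_{t:\,e_t=e}|u_t|^2\Big)^2\le\frac1{32q^2}.$$
*Then $L=\mathrm E_{a,b}\prod_t\exp(u_t\chi_{e_t}\zeta_t-u_t^2/2)$ satisfies $\mathrm E|L|\le2$.*

*Proof.* For a set $S$ of rows and columns, let $\chi_S$ be the product of the corresponding signs. A cell is such a set, with two elements. Put $\beta_t=q|u_t|^2$ and
$$L_t(S)=\mathrm E_{a,b}\Big[\chi_S\prod_{i\le t}\exp(u_i\chi_{e_i}\zeta_i-u_i^2/2)\Big],\qquad w_t(S)=\mathrm E_{a,b}\Big[\chi_S\prod_{i\le t}\exp(4\beta_i\chi_{e_i})\Big].$$
Both equal $\mathbf 1(S=\emptyset)$ at $t=0$. With $S'=S\triangle e_t$,
$$\begin{aligned}L_t(S)&=\exp(-u_t^2/2)\big[\cosh(u_t\zeta_t)L_{t-1}(S)+\sinh(u_t\zeta_t)L_{t-1}(S')\big],\\ w_t(S)&=\cosh(4\beta_t)\,w_{t-1}(S)+\sinh(4\beta_t)\,w_{t-1}(S').\end{aligned}$$
Thus $w_t(S)$ is nonnegative and $\mathcal F_{t-1}$-measurable. By induction, $L_t(S)=0$ whenever $w_t(S)=0$. Define $D_t(S)=|L_t(S)|^2/w_t(S)$, with $0/0=0$.

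Nelson's inequality [20] states that the Ornstein–Uhlenbeck operator with correlation $r\le(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$ of the standard normal law. The operator is positive, so this holds for complex functions. It maps $\varphi_v(\zeta)=\exp(v\zeta-v^2/2)$ to $\varphi_{rv}$. The functions $(\varphi_v\pm\varphi_{-v})/2$ are orthogonal, with squared norms $\cosh|v|^2$ and $\sinh|v|^2$. Taking $r=q^{-1/2}$ and $v=\sqrt q\,u_t$, we get
$$\begin{aligned}\mathrm E\big[|L_t(S)|^q\,\big|\,\mathcal F_{t-1}\big]^{2/q}&\le\cosh(\beta_t)|L_{t-1}(S)|^2+\sinh(\beta_t)|L_{t-1}(S')|^2\\&\le w_t(S)\max\{D_{t-1}(S),\,D_{t-1}(S')/4\},\end{aligned}$$
because $\sinh4\beta\ge4\sinh\beta$. The set $S'$ is random, so we bound its term by a sum over all the cells:
$$\mathrm ED_t(S)^{q/2}\le\mathrm ED_{t-1}(S)^{q/2}+2^{-q}\sum_e\mathrm ED_{t-1}(S\triangle e)^{q/2}.$$
Since $2^{-q}M^2\le1/T$, we obtain $\max_S\mathrm ED_T(S)^{q/2}\le(1+1/T)^T\le\exp(1)$.

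Let $\Gamma$ be the matrix with entries $\Gamma_e=4\sum_{t:e_t=e}\beta_t$. By assumption, $\sum_e\Gamma_e^2\le1/2$. We have $w_T(\emptyset)=\mathrm E_{a,b}\exp(a^\top\Gamma b)$. Since $\cosh t\le\exp(t^2/2)$, replacing $a$ and then $b$ by standard normal vectors can only increase this average. Hence
$$w_T(\emptyset)\le\det(\mathrm{Id}-\Gamma\Gamma^\top)^{-1/2}\le\Big(1-\sum_e\Gamma_e^2\Big)^{-1/2}\le\sqrt2 .$$
Therefore $\mathrm E|L|\le2^{1/4}\,\mathrm ED_T(\emptyset)^{1/2}\le2^{1/4}\exp(1/q)\le2$. ∎

### C.3. The terms $n^{-1/4}$ and $T^{-1/6}$

*Parameters.* Let $C_0$ be a large absolute constant. Put
$$N=\min(T^{1/3},n^{1/2}),\qquad R=\lceil C_0N\log^6T\rceil,\qquad M=R^3,\qquad K=\lceil\log_2(M^2T)\rceil .$$
Take $\mu_0,\mu_1$ from Lemma C.1, and put
$$s=\frac5{R\bar\mu_1},\qquad\varepsilon=(6R\log M)^{-1/2},\qquad\tau=\frac\varepsilon{1000}.$$
With constants $C$ independent of $C_0$, we have $K\le C\log C_0\log T$, $s\le CK^2/R$ and $\tau^{-2}\le CRK$. Hence
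$$K^2s^4\min(T\tau^{-2},n\tau^{-4})\le CK^{12}\frac{N^2}{R^2}\le C\frac{\log^{12}C_0}{C_0^2},\qquad\frac s\tau\le C\frac{K^{5/2}}{\sqrt R}\le C\frac{\log^{5/2}C_0}{\sqrt{C_0}}.$$
Fix $C_0\ge1000$ so large that
$$16s^4\min(T\tau^{-2},n\tau^{-4})\le\frac1{32K^2},\qquad5s\le\tau.\tag{C.1}$$
Then $\varepsilon\ge c\max(T^{-1/6},n^{-1/4})(\log T)^{-7/2}$.

*The priors.* Cut the square of $(x_1,x_2)$ into $M^2$ equal cells, and identify matrices with piecewise constant functions. Under prior $i$, draw independently:

- coefficients $\sigma_1,\dots,\sigma_R$ such that $\sigma_r/s$ has law $\mu_i$;
- uniform sign vectors $a_r,b_r\in\{-1,1\}^M$, for $r\le R$;
- a matrix $\eta$ of independent standard normal variables.

With $\Phi$ the standard normal distribution function, set
$$\theta^*=\sum_r\sigma_r\,a_r\otimes b_r,\qquad\theta=\theta^*+\tau\eta,\qquad\rho=2\Phi(\theta)-1.$$

*Proof of (a).* Let $\kappa=\sqrt{2/\pi}$, $\Sigma=\sum_r|\sigma_r|$ and $\Delta=\|\rho-\kappa\theta^*\|_1$. Under both priors, $\mathrm E\sum_r\sigma_r^2\le s\,\mathrm E\Sigma\le5s$. Since $|2\Phi(t)-1-\kappa t|\le t^2$, we get $\mathrm E\Delta\le\tau+\tau^2+5s\le3\tau$. Thus $\Delta\le\varepsilon/10$ with probability at least $0.97$.

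Under prior 0, $\mathrm E\Sigma\le0.05$, so $\Sigma\le1$ with probability at least $0.95$. On these two events, Lemma 4.2(i) with $\rho'=\kappa\theta^*$ gives $I^*(Q^\rho)\le\varepsilon/20$.

Under prior 1, put $H=\sum_r\operatorname{sign}(\sigma_r)\,a_r\otimes b_r$. Let $G_a=(a_r^\top a_{r'}/M)_{r,r'}$, and define $G_b$ likewise. Consider three further events.

- $\Sigma\ge4.25$. This fails with probability at most $9s$, since $\Sigma$ has mean 5 and variance at most $5s$.
- Both $G_a$ and $G_b$ are within $1/2$ of the identity in Frobenius norm. This fails with probability at most $8/R$, since each expected squared distance is at most $R^2/M$.
- $\|H\|_\infty\le1/\varepsilon$. This fails with probability at most $2/M$, by Hoeffding's inequality and a union bound.

These events and $\{\Delta\le\varepsilon/10\}$ hold together with probability at least $0.9$. Then both Gram matrices have spectral norm at most $3/2$, so $\|H\|_{\rm op}\le3/2$. The Cauchy–Schwarz inequality, applied to the terms $r\ne r'$, gives
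$$\langle H,\theta^*\rangle=\sum_{r,r'}\operatorname{sign}(\sigma_r)\,\sigma_{r'}(G_a)_{rr'}(G_b)_{rr'}\ge\Sigma-s/4\ge4.$$
By Lemma 4.2(ii),
$$I^*(Q^\rho)\ge\frac2{\pi^2}\Big(\frac{4\kappa-3/2}{\|H\|_\infty}-\Delta\Big)\ge\frac\varepsilon5 .$$

*Proof of (b).* Let the $k$th call in the cell $e$ return $W_{e,k}$, equal to $\theta_e$ plus an independent standard normal variable. Multiplying $\mathbf 1(W_{e,k}>0)$ by a fair sign gives a draw from $Q^\rho$ in that cell. We may therefore regard the procedure as one that observes the $W_{e,k}$, with these signs included in its randomization. It makes $m_e$ calls in the cell $e$, where $\sum_em_e\le T$ and at most $n$ of the $m_e$ are nonzero.

We pass from prior 0 to prior 1 by changing the law of one $\sigma_r$ at a time. Fix $r$, and condition on $(\sigma_{r'},a_{r'},b_{r'})$ for all $r'\ne r$. Subtract their contribution from the observations. Given $(\sigma_r,a_r,b_r)=(\sigma,a,b)$, the remainders $W'_{e,k}$ are Gaussian and independent across cells. Within the cell $e$, they have mean $\sigma\chi_e$, variance $1+\tau^2$ and covariances $\tau^2$. Put $v_k=1+k\tau^2$. The innovations
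$$\sqrt{\frac{v_{k-1}}{v_k}}\Big(W'_{e,k}-\frac{\tau^2}{v_{k-1}}\sum_{l<k}W'_{e,l}\Big)$$
are independent normal variables with variance one and mean $c_k\sigma\chi_e$, where
$$c_k^2=\frac1{v_{k-1}v_k},\qquad\sum_{k\le m_e}c_k^2=\frac{m_e}{1+m_e\tau^2}\le\min(m_e,\tau^{-2}).$$

This change of variables is triangular, invertible and free of $(\sigma,a,b)$. So the procedure can be seen as reading one innovation $\zeta_t$ at each step $t$. If this step is the $k$th call in the cell $e_t$, put $u_t=c_kz$. After the procedure has stopped, put $u_t=0$ and let $\zeta_t$ be fresh noise.

Denote by $L(z)$ the variable of Lemma C.2. For $z=\sigma$, it is the likelihood ratio with respect to $\sigma=0$, averaged over $(a,b)$. Hence the conditional probability of $B$ given $\sigma_r=\sigma$ is $F(\sigma)$, where
$$F(z)=\mathrm E_{\sigma=0}\big[\mathbf 1_B\,L(z)\big].$$
The function $F$ is entire, by dominated convergence. For $|z|\le2s$,
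$$\sum_e\Big(\sum_{t:e_t=e}|u_t|^2\Big)^2\le16s^4\sum_e\min(m_e,\tau^{-2})^2\le16s^4\min(T\tau^{-2},n\tau^{-4}).$$
By (C.1) and Lemma C.2 with $q=K$, we have $|F(z)|\le2$ on this disc. By Lemma C.1, changing the law of $\sigma_r$ changes the probability of $B$ by at most $4\cdot2^{-K}$. The total change is at most $4R\,2^{-K}\le0.1$, which proves (b).

### C.4. The term $m^{-1/2}$

Now put $K=\lceil\log_2(100T)\rceil$, $s=1/(2\sqrt m)$ and $\varepsilon=s\bar\mu_1$. Then $\varepsilon\ge c\,m^{-1/2}(\log T)^{-2}$. Cut $[0,1]^p$ into $M^p$ equal cubes. Under prior $i$, the values of $\rho/s$ on the cubes are independent with law $\mu_i$. We let $M\to\infty$, the procedure being fixed.

By the law of large numbers, $\|\rho\|_1\to s\bar\mu_i$ in probability. The function $H=\operatorname{sign}\rho$ is an $M\times M^{p-1}$ matrix with independent centered entries in $[-1,1]$. Therefore
$$\mathrm E\|H\|_{\rm op}^4\le M^{-2p}\,\mathrm E\operatorname{tr}\big[(HH^\top)^2\big]\le2/M.$$
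Apply Lemma 4.2(i) with $\rho'=0$, and Lemma 4.2(ii) with this $H$. Since $2/\pi^2>1/5$, property (a) holds for large $M$.

Consider $m$ outputs $Y_1,\dots,Y_m$ from a cube where $\rho=z$. Their likelihood ratio with respect to $z=0$ is $\prod_k(1+z\omega_k)$, where the $\omega_k=2Y_k^2-1$ are fair signs under $z=0$. For complex $|z|\le2s$, its mean squared modulus is $(1+|z|^2)^m\le\exp(1)$. So Lemma C.1 applies to the probability of any event, as a function of $z$. The laws of the $m$ outputs under the two priors are thus within $4\cdot2^{-K}$ in total variation.

The outputs take three values. Given its randomization, the procedure can therefore reach only finitely many points. With probability tending to one as $M\to\infty$, these points lie in distinct cubes. On that event, which depends on the randomization only, the procedure reads from at most $T$ independent blocks of $m$ outputs. The probabilities of $B$ thus differ by at most $4T2^{-K}+o(1)\le0.04+o(1)$. This proves (b) for large $M$.

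Sections C.3 and C.4 together give the lower bound of Theorem 4.1. ∎

## Appendix D. Proof of Corollary 4.3

Take $(i,j)=(1,2)$. For $y=(x_3,\dots,x_p)$, let $Q^{[y]}$ be the two-input model obtained by fixing $y$. We claim that
$$I^*_{12}(Q)=\int I^*(Q^{[y]})\,\mathrm dy.\tag{D.1}$$
The projection in the definition of $I_{12}$ is $(\mathrm{Id}-E_{-1})(\mathrm{Id}-E_{-2})$. Hence $I_{12}(f)$ is the average of the interaction variances of the slices of $f$. If $Q$ is constant on dyadic cubes, this gives (D.1), because nearly optimal representations of the finitely many distinct slices can be glued together.

Both sides of (D.1) are Lipschitz for $\int W_1(Q_x,Q'_x)\,\mathrm dx$. For the right-hand side, this is (3.1). For the left-hand side, use Lemma 2.2 and $|I_{12}(f)-I_{12}(f')|\le8\,\mathrm E\|f-f'\|_1$. The approximation of Section B.2 now gives (D.1) for every model.

The models of Section C.3 depend on $(x_1,x_2)$ only. By (D.1), the value of $I^*_{12}$ for such a model is the value of $I^*$ for the corresponding two-input model. Properties (a) and (b) therefore hold for $I^*_{12}$. Taking $n=T$ gives the lower bound.

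For the upper bound, let $\widehat I_l(y)$ be the result of Algorithm 3.1 on $Q^{[y]}$, with $n=16^l$ and $m=4^l$. Its root mean squared error is at most $C2^{-l}$. Put $\widehat I_{-1}=0$. For $l=0,\dots,d$, average $\widehat I_l(y)-\widehat I_{l-1}(y)$ over $8^{d-l}$ independent uniform draws of $y$, and add the $d+1$ averages. The bias is at most $C2^{-d}$, and the variance is at most $C\sum_{l\le d}4^{-l}8^{l-d}\le C4^{-d}$. The number of calls is at most $2\sum_{l\le d}8^{d-l}64^l\le3\cdot64^d$. Take the largest $d$ such that $3\cdot64^d\le T$. ∎
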